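# Minimax confidence sequences for estimating the mean when the variance is infinite

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence sequences (CSs) for the constant conditional mean of a process whose conditional central moment of order $1+\alpha$, $0<\alpha<1$, is at most a known $\nu_\alpha$. We determine the minimax width to second order. A width of
$$2K_\alpha\nu_\alpha^{1/(1+\alpha)}\Big(\frac{\log\log t+c\log\log\log t}{t}\Big)^{\alpha/(1+\alpha)}$$
is attainable for all large $t$, on every sample path, if $c>c_\alpha$. No CS attains it if $c<c_\alpha$. Both $K_\alpha$ and $c_\alpha$ are explicit. The coefficient $c_\alpha$ lies strictly between $1$ and the Kolmogorov–Erdős value $3/2$, and its formula changes when the moment order equals the golden ratio. We also give a closed-form non-asymptotic width bound with the optimal leading constant.

*Keywords:* heavy tails, confidence sequence, supermartingale, minimax lower bound, iterated logarithm.

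## 1. Introduction

This paper asks how fast a confidence sequence for a mean can shrink when the observations are dependent and may have infinite variance. We recall the known upper bounds, discuss what is known about their optimality, and then describe our results.

Throughout, $0<\alpha<1$ and
$$p=1+\alpha,\qquad q=\frac p\alpha,\qquad \rho=\sqrt{1-\alpha^2},\qquad K_\alpha=\rho\,(1-\alpha)^{-1/q}.$$
The width of an interval $I$ is $|I|$. The unit vectors of $\mathbb R^2$ are $e_1,e_2$, and $|x|_\Omega^2=x^{\mathsf T}\Omega x$.

### 1.1. Confidence sequences and heavy-tailed mean estimation

**Definition 1.1 (Confidence sequence).** Intervals $\mathrm{CI}_t$ computed from $X_1,\dots,X_t$ form a $(1-\delta)$-CS if $\mathsf P[\mu\in \mathrm{CI}_t\text{ for all }t]\ge1-\delta$ for every process in the model, where $\mu$ is its mean.

The notion goes back to Darling and Robbins (1967), and Howard et al. (2021) developed the nonparametric theory. Wang and Ramdas (2023) built CSs from the estimator of Catoni (2012), assuming only a constant conditional mean and a conditional $p$-th central moment at most $\nu_\alpha$. We use the same model.

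Widths of order $((\log\log t)/t)^{1/q}$ were obtained by Fang et al., by Whitehouse et al. (2024), and by Wei, Stoyanov, Chen and Chen (2024). Theorem 3.7 of the last paper is our starting point. It gives a CS such that, with probability at least $1-\delta$, for all $t$ beyond a threshold,
$$|\mathrm{CI}_t|\le 2D_{u,\lambda}K_\alpha\nu_\alpha^{1/p}\Big(\frac{2\log(\log t+2)+\log(2/\delta)}{t}\Big)^{1/q}.\tag{1.1}$$
Here $u\in(0,1)$ and $\lambda\in(0,1/\alpha]$ are tuning parameters, and
$$D_{u,\lambda}=(1+\lambda)(1+u^{-\alpha})^{1/p}\,2^{1/q}\,\mathrm e^{-1/(2q)}\,\frac{1+\mathrm e\alpha}{p}>2 .$$

### 1.2. Relation to minimax estimation and sequential lower bounds

At a fixed sample size, Bhatt et al. (2022) reach the high-confidence constant $K_\alpha$. Van Parys and Zwart (2026) proved that it is optimal there, with least favourable laws on three atoms. Laws of this kind are the building blocks of our lower bound.

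Less is known about time-uniform optimality. The lower bounds of Fang et al. concern particular Catoni-type constructions. Duchi and Haque (2024) prove lower bounds of order $\sqrt{(\log\log t)/t}$ for all procedures in regular models, by accumulating errors over nested testing problems. We borrow that nesting idea. For $\alpha<1$, the i.i.d. sample mean suggests no iterated logarithm, since its error is almost surely $o(t^{-1/q})$ by the Marcinkiewicz–Zygmund law.

For Gaussian sums, the Kolmogorov–Erdős test (see Erdős, 1942) shows that the boundary $\sqrt{2t(\log\log t+c\log\log\log t)}$ is critical at $c=3/2$. We find the critical coefficient for the infinite-variance model, over all procedures.

### 1.3. Our contributions

◊ We remove the factor $D_{u,\lambda}$ and the factor $2$ in front of the iterated logarithm from the leading term of (1.1). The new bound is explicit and holds on every sample path (Theorem 3.1). This step is a short refinement of known arguments.

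◊ We prove that the iterated logarithm is necessary in this model for every $\alpha\in(0,1)$, and that $2K_\alpha\nu_\alpha^{1/p}$ is the best possible leading constant.

◊ Our main result, Theorem 3.2, identifies the next term exactly, through matching upper and lower bounds.

## 2. Problem set-up and preliminaries

### 2.1. Problem set-up

The process $(X_t)_{t\ge1}$ is adapted to a filtration $(\mathcal F_t)$. For all $t$, almost surely:

**(A1)** $\mathsf E[X_t\mid\mathcal F_{t-1}]=\mu$, where $\mu\in\mathbb R$ is unknown.

**(A2)** $\mathsf E[|X_t-\mu|^p\mid\mathcal F_{t-1}]\le\nu_\alpha$, where $\nu_\alpha>0$ is known.

In all proofs we rescale so that $\nu_\alpha=1$. For a half-width $w>0$, put
$$h(w)=(w/\rho)^q,\qquad a(w)=h(w)^{-1/p},\qquad H(w)=(1-\alpha)h(w)=(w/K_\alpha)^q.\tag{2.1}$$
Then $w=\rho h(w)a(w)$. The quantities $h$ and $a$ will be the frequency and the size of the rare jumps that make means at distance $2w$ hard to distinguish.

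### 2.2. Influence function

Let
$$A=\frac\rho\alpha,\quad B=\frac{1-\alpha}\alpha,\quad f(x)=1+Ax+B|x|^p,\quad \Gamma(x)=\tfrac12\log\big(f(x)f(-x)\big).$$
Up to scaling, this is the calibration of Bhatt et al. (2022). Note that $f(\pm1)=(1\pm\rho)/\alpha$ and $\rho A-B=1-\alpha$.

**Lemma 2.1.** *We have $f>0$ and $\Gamma\ge0$, and $\Gamma$ vanishes only at $0$ and $\pm1$. Moreover $\Gamma(x)\sim B|x|^p$ as $x\to0$, $\Gamma(x)\to\infty$ as $|x|\to\infty$, and*
$$\Gamma(\pm \mathrm e^y)=\frac{\rho^2(1-\alpha)}{2\alpha}\,y^2+O(|y|^3)\qquad(y\to0).$$

*Proof.* For $x\ne0$,
$$f(x)f(-x)-1=x^2\big(2B|x|^{\alpha-1}+B^2|x|^{2\alpha}-A^2\big).$$
The bracket is strictly convex in $y=\log|x|$. At $y=0$ it vanishes together with its first derivative, and its second derivative is $2\rho^2(1-\alpha)/\alpha$. This gives the claims about $\Gamma$. Positivity of $f$ follows because $f(x)+f(-x)>0$. $\square$

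Hence the increasing function $\psi(x)=\operatorname{sgn}(x)\log f(|x|)$ satisfies $\mathrm e^{\pm\psi(x)}\le f(\pm x)$.

### 2.3. Nonnegative supermartingales

A *bet* is a pair $(\theta,\kappa)$ of positive numbers with $1+\theta z+\kappa|z|^p>0$ for all $z$. When it is placed on an observation $Z$, it multiplies the current *wealth* by
$$(1+\theta Z+\kappa|Z|^p)\,\mathrm e^{-\kappa}.\tag{2.2}$$
Two-parameter factors of this type appear in Agrawal et al. (2021), Clerico (2024), and van Parys and Zwart (2026).

Suppose that predictable bets are placed on $Z_t=X_t-\mu$, or on $Z_t=\mu-X_t$, starting from wealth $1$. Each factor has conditional mean at most $(1+\kappa)\mathrm e^{-\kappa}\le1$, so the wealth is a nonnegative supermartingale. This remains true if the wealth is divided among several bets at the start of a time block and pooled at its end. By Ville's inequality, the probability that the wealth ever reaches $x$ is at most $1/x$.

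## 3. Main results and proofs

We begin with the non-asymptotic bound. Define
$$\Lambda_t=\log\frac2\delta+\log(\log t+4)+2\log\log(\log t+4),\qquad s_t=K_\alpha\Big(\frac{\Lambda_t+\log(\Lambda_t+1)+2}{t}\Big)^{1/q}.$$

**Theorem 3.1 (Explicit deterministic width).** *Under (A1) and (A2), for each $\delta\in(0,1)$ there is a CS with error probability at most $\delta/\log3<\delta$ such that, on every sample path,*
$$|\mathrm{CI}_t|\le 2\nu_\alpha^{1/p}\frac{s_t}{1-s_t}\qquad\text{whenever }s_t<1.\tag{3.1}$$

*Proof.* Fix $n$ and $L>0$ with $s=K_\alpha(L/n)^{1/q}<1$. Put $r=s/(1-s)$ and $d=(1+r)a(s)$. Let $\hat\mu$ be the root in $m$ of $\sum_{i\le n}\psi((X_i-m)/d)=0$. By Minkowski's inequality,
$$\mathsf E\big[f((X_i-\mu-r)/d)\mid\mathcal F_{i-1}\big]\le1-\frac{Ar}d+\frac{B(1+r)^p}{d^p}=1-H(s)\le \mathrm e^{-L/n}.$$
If $\hat\mu\ge\mu+r$, the product of these $n$ values of $f$ is at least $1$. Markov's inequality and symmetry give $\mathsf P[|\hat\mu-\mu|\ge r]\le2\mathrm e^{-L}$.

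For $j\ge0$, let $\Lambda^{(j)}$ be the value of $\Lambda_t$ at $t=\mathrm e^j$, and let $N_j=\lceil\Lambda^{(j)}\rceil$. For $0\le i<N_j$ and $t\in[\mathrm e^{j+i/N_j},\mathrm e^{j+(i+1)/N_j})$, report $[\hat\mu-r,\hat\mu+r]$ with
$$n=\lceil \mathrm e^{j+i/N_j}\rceil,\qquad L=\Lambda^{(j)}+\log N_j .$$
Report $\mathbb R$ if $s\ge1$. The total error probability is at most
$$\delta\sum_{j\ge4}\frac1{j\log^2j}\le\frac\delta{\log 3}.$$
Finally, $\Lambda^{(j)}\ge2.7$, and $\mathrm e^{1/x}(x+\log(x+1))\le x+\log(x+1)+2$ for $x\ge2.7$. Thus $s\le s_t$. $\square$

For the main result, let $\alpha_*=(\sqrt5-1)/2$ and
$$\gamma_\alpha=\begin{cases}\dfrac{\alpha(1+\alpha)}{2(2-\alpha^2)(2+\alpha)},&0<\alpha\le\alpha_*,\\[3mm] \dfrac{1-\sqrt{1-\alpha}}{2(1+\sqrt{1-\alpha})},&\alpha_*\le\alpha<1.\end{cases}$$
Put $c_\alpha=1+\gamma_\alpha$ and, for large $t$,
$$w_t(c)=K_\alpha\nu_\alpha^{1/p}\Big(\frac{\log\log t+c\log\log\log t}{t}\Big)^{1/q}.$$

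**Theorem 3.2 (Second-order minimax width).** *Consider the model (A1)–(A2), and let $\delta\in(0,1)$.*

*(i) If $c>c_\alpha$, there are a $(1-\delta)$-CS and a deterministic $t_*$ such that, on every sample path, (3.1) holds and $|\mathrm{CI}_t|\le2w_t(c)$ for all $t\ge t_*$.*

*(ii) If $c<c_\alpha$, then for every sequence of estimators $\hat\mu_t$ there is a process in the model with*
$$\mathsf P\big[\,|\hat\mu_t-\mu|>w_t(c)\text{ infinitely often}\,\big]=1.$$
*Consequently, for every $(1-\delta)$-CS there is a process in the model under which, with probability at least $1-\delta$, $|\mathrm{CI}_t|>2w_t(c)$ infinitely often.*

**Remark 3.3 (The critical coefficient).** We have $c_{1/2}=38/35$ and $c_{\alpha_*}=\sqrt5/2$. Also $c_\alpha\to1$ as $\alpha\to0$, and $c_\alpha\to3/2$ as $\alpha\to1$. Informally, a Gaussian law is hard at all sample sizes at once, whereas a heavy-tailed law is hardest only near one sample size. A least favourable process must therefore keep retuning itself, which reveals information about $\mu$.

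**Remark 3.4 (Scope).** We do not decide the case $c=c_\alpha$. Part (i) is asymptotic and we give no useful value of $t_*$. At moderate sample sizes, (3.1) is the bound to use.

Both proofs work with scales indexed by a large integer $k$. We write
$$\ell=\log k,\qquad \eta=(\log\ell)^{-2},\qquad\gamma=\gamma_\alpha.$$
A quantity is *polylogarithmic* if it is $O((\log\ell)^C)$, and *negligible* if it is $O(\ell^{-c'})$ for some $c'>0$. Constants $C,c'>0$ may depend on $\alpha,\delta,c$ and on fixed design parameters, but not on $k$ or the data. Asymptotic notation refers to $k\to\infty$.

### 3.1. The upper bound

The construction uses plug-in betting, as in Waudby-Smith and Ramdas (2024), with a small mixture around the plug-in bet, in the spirit of Kotłowski et al. (2010). It is analysed through a storage function, a device from control theory (Willems, 1972).

**Coordinates for bets.** For $\beta\in\mathbb R^2$, define
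$$\begin{pmatrix}\log A_\beta\\ \log B_\beta\end{pmatrix}=\begin{pmatrix}\log A\\ \log B\end{pmatrix}+\frac1{\sqrt\alpha}\begin{pmatrix}1/\rho&1\\ p/\rho&1/(1-\alpha)\end{pmatrix}\beta,\qquad f_\beta(x)=1+A_\beta x+B_\beta|x|^p .$$
By Lemma 2.1, $f_\beta(x)\ge c'(1+|x|^p)$ for $\beta$ in a fixed ball around $0$. A prescribed $\beta$ outside this ball is replaced by $0$. The *bet $\beta$ at scale $w$* is
$$(\theta,\kappa)=\big(A_\beta/a(w),\ (1+\ell^{-2})B_\beta h(w)\big).$$
If $w=w_0\mathrm e^{\alpha u/\rho}$, then for small $\beta$ and $u$,
$$\text{the bet }\beta\text{ at scale }w\text{ is the bet }\beta+u\sqrt\alpha\,e_1\text{ at scale }w_0.\tag{3.2}$$

Put $g(x)=\nabla_\beta\log f_\beta(x)|_{\beta=0}$. For a function $F$, write $\dot F(x)=xF'(x)$. Let
$$\chi=\alpha^{-1/2}(1,\rho),\qquad\bar\chi=\chi-\sqrt\alpha\,e_1,\qquad v_\pm=\frac\alpha4\big(\dot g(1)\pm\dot g(-1)\big).$$
Differentiation gives
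$$g(x)=\frac{\big((Ax+pB|x|^p)/\rho,\ Ax+|x|^p/\alpha\big)}{\sqrt\alpha\,f(x)},$$
and hence
$$g(\pm1)=\frac{(\pm1,1)}{\sqrt\alpha},\qquad g'(0)=\frac\chi\alpha,\qquad v_+=\frac{(\rho(1-\alpha),\,p)}{2\sqrt\alpha}.\tag{3.3}$$

**Lemma 3.5 (Design parameters).** *For every $\varepsilon>0$ there are $b\in\mathbb R^2$ with $\Delta:=2b\cdot\chi-|b|^2>1$, and numbers $\varepsilon_1>0$, $0<\Delta_s<\Delta-1$ and $\Delta_s<\Delta_a<\Delta$, such that*
$$\Omega=\frac{bb^{\mathsf T}}{\Delta_a}+\Big(\frac1{\Delta_s}-\frac1{\Delta_a}\Big)b_2^2\,e_2e_2^{\mathsf T}+\varepsilon_1\mathrm{Id}$$
*has trace at most $2\gamma+2\varepsilon$.*

*Proof.* The trace is $b_1^2/\Delta_a+b_2^2/\Delta_s+2\varepsilon_1$. So it suffices to bring $b_1^2/\Delta+b_2^2/(\Delta-1)$ arbitrarily close to $2\gamma$ while keeping $\Delta>1$.

If $\alpha\ge\alpha_*$, take $b_2=0$ and let $b_1$ decrease to $(1-\sqrt{1-\alpha})/\sqrt\alpha$. Then $\Delta\downarrow1$ and $b_1^2\to2\gamma$.

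If $\alpha<\alpha_*$, put
$$I=|\chi|^2=\frac{2-\alpha^2}\alpha,\qquad y=\Big(\frac{\chi_1}I,\frac{\chi_2}{I-1}\Big),\qquad b=\chi-\frac y{|y|^2}.$$
Then $\Delta=I-|y|^{-2}$ and $b=(\Delta y_1,(\Delta-1)y_2)$. The condition $\Delta>1$ reduces to $(1-1/I)^2>1-\alpha$, that is, to $1-\alpha^2>\sqrt{1-\alpha}$. This holds exactly when $\alpha<\alpha_*$. Finally,
$$\frac{b_1^2}\Delta+\frac{b_2^2}{\Delta-1}=\frac{\chi_1^2}I+\frac{\chi_2^2}{I-1}-1=\frac{\chi_2^2}{I(I-1)}=2\gamma.\qquad\square$$

**Construction.** Fix $\varepsilon\in(0,1/4)$ with $c_1:=1+\gamma+4\varepsilon<c$, and take the parameters of Lemma 3.5. Put $\bar b=b-\sqrt\alpha\,e_1$. Write $\Omega=\omega_1\omega_1^{\mathsf T}+\omega_2\omega_2^{\mathsf T}$ with $\omega_1\perp\omega_2$.

For each $k\ge k_0$, cover $[\mathrm e^{-k-1},\mathrm e^{-k}]$ by at most $2\ell^\varepsilon$ consecutive *cells* $[w_0,w_0\exp(\ell^{-\varepsilon})]$. The *grid* of a cell consists of its points $w_0\exp(i\ell^{-2})$, $i=0,1,\dots$. Write $h_0=h(w_0)$, $a_0=a(w_0)$ and
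$$t_j=\lceil\ell^\varepsilon(1+\eta)^j/h_0\rceil,\qquad 0\le j\le J,$$
where $J=O(\log^3\ell)$ is the first index with $h_0t_J\ge2\ell/(1-\alpha)$. *Block $j$* is $(t_{j-1},t_j]$.

Each cell has the following strategies for betting on a sequence $(Z_i)$. All of them stop at $t_J$.

*Guards.* A guard is specified by a grid point $w$, a block $j$, and a vector
$$\beta\in\{0,\pm\beta_*e_1,\pm\beta_*e_2\},\qquad\beta_*=\Big(\frac{\log\ell}{\eta h(w)t_{j-1}}\Big)^{1/2}.$$
At scale $w$, it bets $\beta$ in block $j$ and bets $0$ at all other times. Its *weight* is $1/(k\ell^6)$.

*The tracker.* At the end of a block with $n_0$ observations, let $I_0$ be its set of indices with $|Z_i|\le a_0/2$. Let $I_\pm$ be its sets of indices with $a_0/2<\pm Z_i\le2a_0$. Compute
$$d=\log\frac{\sum_{I_0}Z_i}{n_0w_0},\qquad r_\pm=\log\frac{2|I_\pm|}{\alpha n_0h_0},\qquad y_\pm=\frac1{|I_\pm|}\sum_{I_\pm}\log\frac{|Z_i|}{a_0},$$
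with undefined values set to $0$. Then form
$$\begin{aligned}Y^a&=\frac\rho\alpha\,d\,\chi+\frac{\sqrt\alpha}2(r_+-r_-)e_1+(y_+-y_-)v_-,\\ Y^s&=\frac{\sqrt\alpha}2(r_++r_-)e_2+(y_++y_-)v_+ .\end{aligned}$$
Start from $P_0=Q_0=0$, and update after block $j$ by
$$P_j=P_{j-1}+\frac\eta{\Delta_a}\,b\cdot(Y^a-P_{j-1}\chi),\qquad Q_j=Q_{j-1}+\frac\eta{\Delta_s}\,b\cdot(Y^s-Q_{j-1}\bar\chi).$$
The tracker works at scale $w_0$, and bets $0$ up to time $t_0$. In block $j$ it divides its wealth equally among the four bets
$$P_{j-1}b+Q_{j-1}\bar b+\frac{\pm\omega_1\pm\omega_2}{\sqrt{h_0t_{j-1}}}.$$
Its weight is $1/(k\ell^{1+2\varepsilon})$.

A cell has at most $\ell^3$ guards, so all the weights sum to at most $1$ when $k_0$ is large. For a candidate mean $m$, run every strategy both on $Z_i=X_i-m$ and on $Z_i=m-X_i$. *Reject* $m$ as soon as some wealth, multiplied by its weight, reaches $25/\delta$.

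Let $\mathrm{CI}_t$ be the closed convex hull of the points of the interval of Theorem 3.1 that have not been rejected by time $t$. Its endpoints are universally measurable, because the wealths are jointly Borel in $m$ and the data. The error probability is at most $\delta/\log3+2\delta/25<\delta$.

**Analysis of a pair.** Let $m<m'$, with $(m'-m)/2$ in a cell. Let $w=w_0\mathrm e^{\alpha u/\rho}$ be the largest grid point not exceeding $(m'-m)/2$, so that $u=O(\ell^{-\varepsilon})$. Write $h,a,H$ for the values (2.1) at $w$, and set
$$T=\Big\lceil\frac{\ell+c_1\log\ell}H\Big\rceil,\qquad x_i=\frac{X_i-(m+m')/2}a,$$
$$\varphi_\beta(x)=\log f_\beta(x)+(\rho A_\beta-B_\beta)h .$$
Then $T\le t_J$, and
$$\varphi_0(x)+\varphi_0(-x)=2H+2\Gamma(x).\tag{3.4}$$
Below, upper signs refer to betting on $X_i-m$, and lower signs to betting on $m'-X_i$.

Consider block $j$, cut at $T$ if necessary. Put $\tau=ht_{j-1}$, and let $n$ be $h$ times its number of observations. For a complete block, $n=\eta\tau+O(h)$. With sums over the block, define
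$$G=\sum\Gamma(x_i),\quad S^\pm=\sum\nabla_\beta\varphi_\beta(\pm x_i)|_{\beta=0},\quad S^a=\frac{S^+-S^-}2,\quad S^s=\frac{S^++S^-}2 .$$
The next lemma is deterministic. It is proved in Appendix A.

**Lemma 3.6 (Local expansion).** *The logarithm of the factor (2.2) for the bet $\beta$ at scale $w$ is at least $\varphi_\beta(\pm x_i)-Ch\ell^{-2}$. If neither $m$ nor $m'$ is rejected by time $T$, then the following also hold.*

*(a) In every block, $|S^\pm|\le C\sqrt{\eta\tau\log\ell}$. If $\sqrt\tau|\beta|$ is polylogarithmic, then up to a negligible error*
$$\sum\varphi_\beta(\pm x_i)=\sum\varphi_0(\pm x_i)+\beta\cdot S^\pm-\frac n2|\beta|^2 .$$

*(b) In a complete block, $G\ge\dfrac{\alpha(S^s_1)^2}{2(1-\alpha)n}$ up to a negligible error.*

*(c) In a complete block, the statistics of the two trackers satisfy*
$$Y^a=\pm\frac{S^a}n+u\chi+O\Big(\frac{\log\ell}n\Big),\qquad Y^s=\frac{S^s}n-u\bar\chi+O\Big(\frac{\log\ell}n\Big).$$

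*Proof of Theorem 3.2(i).* We first show that, for large $k$, one of $m,m'$ is rejected by time $T$. Suppose not. We bound the average of the log-wealths of the two trackers from below. The errors $Ch\ell^{-2}$ in Lemma 3.6 sum to $o(1)$.

*Step 1: the initial period.* By (3.2), the bet used up to $t_0$ is $\beta=-u\sqrt\alpha\,e_1$ at scale $w$. For this bet $f_\beta(x)=f(\mathrm e^{-u/\rho}x)$, so $f_\beta(x)f_\beta(-x)\ge1$. The average log-wealth at $t_0$ is therefore at least
$$t_0H-O(uht_0)-o(1)=t_0H-O(1).$$

*Step 2: the bets in a block.* Put $U=S^a/\sqrt\tau$ and $V=S^s/\sqrt\tau$. Define states $\xi,\zeta$, initially $0$, and update them after each complete block by
$$\xi'=\sqrt{1+\eta}\Big(\xi+\frac{b\cdot(U-\eta\xi\chi)}{\Delta_a}\Big),\qquad\zeta'=\sqrt{1+\eta}\Big(\zeta+\frac{b\cdot(V-\eta\zeta\bar\chi)}{\Delta_s}\Big).\tag{3.5}$$
We have
$$2b\cdot\chi=\Delta+|b|^2>\Delta_a,\qquad 2b\cdot\bar\chi=\Delta-\alpha+|\bar b|^2>\Delta_s.\tag{3.6}$$
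So both recursions contract by a factor at most $1-c'\eta$. Since $|U|,|V|\le C\sqrt{\eta\log\ell}$, it follows that $|\xi|,|\zeta|\le C\sqrt{(\log\ell)/\eta}$.

By Lemma 3.6(c), the quantities $\pm\sqrt\tau(P_{j-1}-u)$ and $\sqrt\tau(Q_{j-1}+u)$ obey (3.5) up to negligible errors. They start at $O(\ell^{-\varepsilon/2})$, and the number of blocks is polylogarithmic. Hence they differ negligibly from $\xi$ and $\zeta$.

Since $b-\bar b=\sqrt\alpha\,e_1$, the unknown $u$ cancels when we pass to scale $w$ by (3.2). At that scale, the bets of the two trackers are
$$\tau^{-1/2}\big(\zeta\bar b\pm\xi b+\omega+\text{a negligible vector}\big),$$
where $\omega$ ranges over the four signed sums of $\omega_1$ and $\omega_2$.

*Step 3: the gain in a complete block.* Let $\mathcal G$ be the average increase of the two log-wealths over the block, minus $(1-\alpha)n$. Put
$$\mathcal R=\eta\xi^2+\eta\zeta^2+|U|^2+|V|^2+V_1^2/\eta .$$
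We omit negligible errors in this step. By Lemma 3.6(a) and the orthogonality of $\omega_1,\omega_2$, averaging the wealth over $\omega$ contributes
$$\sum_{i=1}^2\log\cosh\big(\omega_i\cdot(V\pm U-\eta(\zeta\bar b\pm\xi b))\big)-\frac\eta2\operatorname{tr}\Omega$$
to its logarithm. The arguments of $\cosh$ are $O(\sqrt{\eta\log\ell})=o(1)$. Using (3.4) and Lemma 3.6(b), we obtain
$$\begin{aligned}2\mathcal G\ge{}&2\xi\, b\cdot U-\eta|b|^2\xi^2+2\zeta\,\bar b\cdot V-\eta|\bar b|^2\zeta^2+\frac{\alpha V_1^2}{(1-\alpha)\eta}\\&+|U|_\Omega^2+|V|_\Omega^2-\eta\operatorname{tr}\Omega-o(\mathcal R).\end{aligned}$$

Define the storage function $\Phi=(\Delta_a\xi^2+\Delta_s\zeta^2)/2$, and let $\Phi'$ be its value after the block. By (3.5),
$$\begin{aligned}2(\Phi'-\Phi)={}&2\xi\, b\cdot U+\eta\xi^2(\Delta_a-2b\cdot\chi)+\frac{(b\cdot U)^2}{\Delta_a}\\&+2\zeta\, b\cdot V+\eta\zeta^2(\Delta_s-2b\cdot\bar\chi)+\frac{(b\cdot V)^2}{\Delta_s}+o(\mathcal R).\end{aligned}$$
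Subtracting and using (3.6),
$$\begin{aligned}2(\mathcal G-\Phi'+\Phi)+\eta\operatorname{tr}\Omega\ge{}&(\Delta-\Delta_a)\eta\xi^2\\&+\Big[(\Delta-\alpha-\Delta_s)\eta\zeta^2-2\sqrt\alpha\,\zeta V_1+\frac{\alpha V_1^2}{(1-\alpha)\eta}\Big]\\&+\Big[|U|_\Omega^2-\frac{(b\cdot U)^2}{\Delta_a}\Big]+\Big[|V|_\Omega^2-\frac{(b\cdot V)^2}{\Delta_s}\Big]-o(\mathcal R).\end{aligned}$$
The first bracket is a positive definite form in $(\sqrt\eta\,\zeta,V_1/\sqrt\eta)$, because $\Delta-\alpha-\Delta_s>1-\alpha$. The second is at least $\varepsilon_1|U|^2$. The third equals $\varepsilon_1|V|^2+O(|V_1||V|)$, and $|V_1||V|\le\sqrt\eta\,\mathcal R$.

The right side is therefore at least $(c'-o(1))\mathcal R\ge0$. Thus
$$\mathcal G\ge\Phi'-\Phi-\frac\eta2\operatorname{tr}\Omega.\tag{3.7}$$

*Step 4: summation.* In a final incomplete block, Lemma 3.6(a) gives
$$\mathcal G\ge-C(1+|\xi|+|\zeta|)\sqrt{\eta\log\ell}-C\eta(1+\xi^2+\zeta^2)\ge-\Phi-1 .$$
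There are at most $\eta^{-1}\log\ell$ complete blocks. Summing (3.7), the average log-wealth at $T$ is at least
$$TH-(\gamma+\varepsilon)\log\ell-O(1)\ge\ell+(1+3\varepsilon)\log\ell-O(1).$$
This exceeds the tracker's rejection level $\ell+(1+2\varepsilon)\log\ell+\log(25/\delta)$, a contradiction.

*Step 5: the width.* Let $t$ be large. Suppose that $m<m'$ lie in the interval of Theorem 3.1 and that $m'-m>2w_t(c)$. Then $m'-m$ is of the order of $w_t(c)$, so its scale index is $k=(1+o(1))q^{-1}\log t$. Hence
$$tH(w)\ge\log\log t+c\log\log\log t-o(1)\ge\ell+c_1\log\ell .$$
So $T\le t$, and one of the two points has been rejected by time $t$. None of these estimates depends on the sample path, so $t_*$ is deterministic. $\square$

### 3.2. The lower bound

We may assume $c\ge0$. Fix $\varepsilon\in(0,1/4)$ with $c<c_2:=1+\gamma-3\varepsilon$, and put $L=\ell+c_2\log\ell$.

The hard process runs in epochs indexed by $k$. In epoch $k$ we leave some room in the moment bound by redefining
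$$h(w)=\Big(\frac w{(1-\ell^{-2})\rho}\Big)^q,\qquad a(w)=\frac w{\rho h(w)},\qquad H(w)=(1-\alpha)h(w).$$
Define $v(t)$ by $tH(v(t))=L$. Fix $\lambda\in(1,1/\rho)$, and let
$$s=\max\{1-\alpha^2,\sqrt{1-\alpha}\},\qquad\varsigma=\frac{\rho^2(s-\rho^2)}{\alpha^3}\ge0,$$
$$\Xi=\frac{\rho^2}{\alpha^3}\operatorname{diag}(1,s),\qquad\Pi=\frac{\rho^2}{\alpha^3}\operatorname{diag}(1+s,\,1+s-\alpha).$$
The two possible values of $s$ give the two formulas for $\gamma$, through
$$\operatorname{tr}(\Pi^{-1}\Xi)=1+\frac{\alpha s}{(1+s)(1+s-\alpha)}=1+2\gamma.\tag{3.8}$$

**One epoch.** We are given an interval $\mathcal C=[z_0-\lambda w_0,z_0+\lambda w_0)$ with $w_0\le \mathrm e^{-k}$. The epoch has $\lceil2L/H(w_0)\rceil$ observations, counted from its start.

At each step there are predictable parameters $z',w'$ within $\ell^{-\varepsilon/3}w_0$ of $z_0,w_0$. Write $h=h(w')$ and $a=a(w')$. For $m\in\mathcal C$, put $\xi=(m-z')/w'$. For large $k$, $\rho|\xi|$ is bounded away from $1$.

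Under $\mathsf P_m$, conditionally on the past,
$$X=z'\pm a\ \text{ with probabilities }\frac h2(1\pm\rho\xi),\qquad X=z'\ \text{ otherwise}.$$
An independent side observation $O\sim N(\sqrt{\varsigma h}\,(|\xi|-1),1)$ is also drawn. The conditional mean of $X$ is $m$. Its conditional central $p$-th moment is at most
$$(1-\ell^{-2})^p(1+h)^p+(w'/\rho)^p\le1 .$$
So (A1) and (A2) hold, and by the tower property they also hold for the natural filtration of $X$.

We use a reference law $\mathsf Q$ with the same rule for the parameters. Under $\mathsf Q$, each of the two jumps has probability $\alpha h/2$, and $O\sim N(0,1)$.

Consider a stretch of $n_0$ steps with constant parameters. Let $N_\pm$ count its jumps of each sign, and put
$$n=n_0h,\quad N=N_++N_-,\quad D=N_+-N_-,\quad F=N-\alpha n,\quad W=\sqrt h\sum O_i,$$
$$S=\Big(\frac\rho{\alpha^2}D,\ \sqrt\varsigma\,W-\frac{\rho^2}{\alpha^2}F\Big).$$
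Under $\mathsf Q$, the vector $S$ has conditional mean $0$ and conditional covariance $n\Xi+O(nh)$. Its conditional fourth moment is $O(n^2)$ when $n\ge1$.

The parameters are chosen as follows. Let $\tau_j=\ell^\varepsilon(1+\eta)^j$, and let $J$ be the last index with $\tau_J\le\ell/2$. For $j\le J$, block $j$ ends at step $\lfloor(\tau_j-\tau_0)/h(w_0)\rfloor$. Block $J+1$ is the rest of the epoch. Block $j$ uses the parameters
$$(z_{j-1},w_{j-1})=(z_0,w_0)+w_0\vartheta_{j-1},$$
where
$$\vartheta_0=0,\qquad\vartheta_j=\vartheta_{j-1}+\Pi^{-1}S_j/\tau_j\tag{3.9}$$
and $S_j$ is the vector $S$ of block $j$. An update that would make $|\vartheta_j|>\ell^{-\varepsilon/3}$ is skipped.

**Lemma 3.7 (Error in one epoch).** *For large $k$ and any estimators $\hat\mu_t$, which may also use the side observations,*
$$\frac1{|\mathcal C|}\int_{\mathcal C}\mathsf P_m\big[\,|\hat\mu_t-m|\ge v(t)\text{ for some }t\text{ in the epoch}\,\big]\,\mathrm dm\ge\frac{c'}{k\log k}.$$

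*Proof.* Let $\mathcal L_t(m)$ be the log-likelihood ratio of $\mathsf P_m$ to $\mathsf Q$ after $t$ steps.

*Step 1: expansion of the likelihood.* A stretch with constant parameters contributes
$$\frac N2\log\frac{1-\rho^2\xi^2}{\alpha^2}+D\operatorname{artanh}(\rho\xi)-(1-\alpha)n+\sqrt\varsigma(|\xi|-1)W-\frac{\varsigma n}2(|\xi|-1)^2\tag{3.10}$$
to $\mathcal L_t(m)$, plus a term $O(h(n+N))$ that does not depend on $m$.

Take the two means $z\pm w$, and put $(x,y)=(z-z',w-w')/w'$. For these means $|\xi|=1+y\pm x$. Suppose that $n\ge\ell^{\varepsilon/2}$, and that $\sqrt n\,|(x,y)|$ and $(|D|+|F|+|W|)/\sqrt n$ are polylogarithmic. We use the expansions
$$\begin{aligned}\tfrac12\log\frac{1-\rho^2(1+r)^2}{\alpha^2}&=-\frac{\rho^2}{\alpha^2}r-\frac{\rho^2(1+\rho^2)}{2\alpha^4}r^2+O(|r|^3),\\ \operatorname{artanh}(\rho(1+r))&=\operatorname{artanh}\rho+\frac\rho{\alpha^2}r+O(r^2),\\ n_0H(w)&=n\Big(1-\alpha+\frac{\rho^2}\alpha y+\frac{\rho^2}{2\alpha^2}y^2+O(|y|^3)\Big).\end{aligned}$$
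Up to a negligible error, the average of the two contributions (3.10) is
$$-n_0H(w)+S\cdot(x,y)-\frac n2|(x,y)|_\Pi^2.\tag{3.11}$$
Up to a polylogarithmic error, half their difference is
$$-\frac{\rho^2}\alpha nx+D\operatorname{artanh}\rho.\tag{3.12}$$

*Step 2: a likely event under $\mathsf Q$.* Define inspection times and radii
$$t_i=\Big\lceil\frac{L+i\ell^\varepsilon}{H(w_J)}\Big\rceil,\qquad v_i=v(t_i)=w_J\big(1+O(\ell^{-1/2})\big),\qquad1\le i\le\ell^{1/2-\varepsilon}.$$
These times lie in block $J+1$ and are known at its start. Put $R=(\log\ell)^{1/4}$. With $\mathsf Q$-probability tending to $1$, all of the following hold.

1. In each block $j\le J$, $|D|+|F|+|W|\le\sqrt n\log^2\ell$. This follows from Chebyshev's inequality, since $J=O(\log^3\ell)$.

2. We have
$$\sum_{j\le J}\frac{|S_j|^2_{\Pi^{-1}}}{2\tau_j}=\big(\tfrac12+\gamma\big)(1-\varepsilon+o(1))\log\ell .$$
Indeed, by (3.8) each summand has conditional mean $(\frac12+\gamma+o(1))\eta$ and conditional variance $O(\eta^2)$, while $J\eta\sim(1-\varepsilon)\log\ell$.

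3. The martingale sums $\sum_{j\le J}D_j$ and $\sum_{j\le J}(1-\tau_0/\tau_j)S_j$ have size at most $R\sqrt\ell$. So do $D,F,W$ on every initial part of block $J+1$. This follows from Doob's inequality.

4. Between any two consecutive inspection times, $|D|+|F|+|W|\le\ell^{2\varepsilon/3}$. This follows from Bernstein's inequality, the Gaussian tail bound and a union bound.

Work on this event. By item 1, $\sqrt{\tau_j}\,|\vartheta_{j'}-\vartheta_j|$ is polylogarithmic for $j\le j'\le J$, and no update is skipped. By (3.10), $\mathcal L_{t_i}$ is Lipschitz on $\mathcal C$ with constant $C\ell/w_0$.

*Step 3: two means with equal, large likelihood.* Let $|z-z_J|\le C_1Rw_0/\sqrt\ell$, and put $\vartheta=(z-z_0,v_i-w_0)/w_0$. Then $|\vartheta-\vartheta_J|=O(R/\sqrt\ell)$, and Step 1 applies in every block up to time $t_i$.

In block $j\le J$ we may replace $n$ by $\tau_j-\tau_{j-1}$, and $(x,y)$ by $\vartheta-\vartheta_{j-1}$, with negligible relative errors. By (3.9),
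$$\sum_{j\le J}(\tau_j-\tau_{j-1})(\vartheta_J-\vartheta_{j-1})=\Pi^{-1}\sum_{j\le J}(1-\tau_0/\tau_j)S_j .$$
Summing (3.12) and using item 3 therefore gives
$$\frac{\mathcal L_{t_i}(z+v_i)-\mathcal L_{t_i}(z-v_i)}2=-(q+o(1))\,\ell\,\frac{z-z_J}{w_0}+O(R\sqrt\ell),$$
where the last constant does not depend on $C_1$ once $k$ is large. For a large fixed $C_1$, this expression changes sign on the range of $z$. So it vanishes at some point $z_i^*$.

Next, completing the square successively in $j$ gives the identity
$$\begin{aligned}&\sum_{j\le J}\Big[S_j\cdot(\vartheta-\vartheta_{j-1})-\frac{\tau_j-\tau_{j-1}}2|\vartheta-\vartheta_{j-1}|_\Pi^2\Big]\\&\qquad=\sum_{j\le J}\frac{|S_j|_{\Pi^{-1}}^2}{2\tau_j}+\frac{\tau_0}2|\vartheta|_\Pi^2-\frac{\tau_J}2|\vartheta-\vartheta_J|_\Pi^2 .\end{aligned}$$
The middle term on the right is nonnegative and polylogarithmic. The last term is $O(R^2)=o(\log\ell)$, and so are the last two terms of (3.11) for block $J+1$. The first terms of (3.11) sum to $-t_iH(v_i)=-L$.

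Put
$$\mathcal L_*=-L+\big(\tfrac12+\gamma-2\varepsilon\big)\log\ell .$$
Item 2 and the Lipschitz bound now show that, for both signs,
$$\mathcal L_*\le\mathcal L_{t_i}(z\pm v_i)\le\mathcal L_*+\ell^{\varepsilon/2}\qquad\text{whenever }|z-z_i^*|\le w_0/\ell.\tag{3.13}$$
These points lie in $\mathcal C$, because $\lambda>1$.

*Step 4: adding the errors.* On the whole sample space, define
$$E_i=\big\{m\in\mathcal C:\ \mathcal L_*\le\mathcal L_{t_i}(m)\le\mathcal L_*+\ell^{\varepsilon/2}\big\}\setminus\bigcup_{i'<i}E_{i'} .$$
These sets are disjoint, and $E_i$ is known at time $t_i$.

On the event of Step 2, the points in (3.13) have $|\xi|=1+o(1)$ in block $J+1$. By (3.10) and item 4, their log-likelihood ratios fall by $(1+o(1))\ell^\varepsilon$ between consecutive inspection times. Hence they belong to no earlier $E_{i'}$, and so they belong to $E_i$.

For each $z$, at least one of the points $z\pm v_i$ is at distance at least $v_i$ from $\hat\mu_{t_i}$. On this event, the set
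$$E_i'=\{m\in E_i:|\hat\mu_{t_i}-m|\ge v_i\}$$
therefore has Lebesgue measure at least $2w_0/\ell$.

By disjointness, a change of measure at each $t_i$, and Fubini's theorem, the average error probability is at least
$$\frac1{|\mathcal C|}\int_{\mathcal C}\sum_i\mathsf P_m[m\in E_i']\,\mathrm dm\ \ge\ \frac{\mathrm e^{\mathcal L_*}}{|\mathcal C|}\,\mathsf E_{\mathsf Q}\sum_i\operatorname{Leb}(E_i')\ \ge\ c'\mathrm e^{-L}\ell^{\gamma-3\varepsilon}=\frac{c'}{k\ell}.\qquad\square$$

*Proof of Theorem 3.2(ii).* Take $k_0$ large. Draw $\mu$ uniformly from an interval $\mathcal C_{k_0}$ of length $2\lambda \mathrm e^{-k_0}$. Divide $\mathcal C_k$ into $\lceil\log^2k\rceil$ equal intervals, and let $\mathcal C_{k+1}$ be the one containing $\mu$. Run the epochs $k=k_0,k_0+1,\dots$ in turn, with $\mathcal C=\mathcal C_k$ and $m=\mu$. For each fixed $\mu$, this defines a process satisfying (A1) and (A2).

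Let $\mathcal H_k$ be generated by $\mathcal C_k$ and all observations before epoch $k$, including the side observations. Given $\mathcal H_k$, the density of $\mu$ on $\mathcal C_k$ is proportional to the product of the earlier likelihoods.

By (3.10), the log-likelihood of epoch $i$ has Lipschitz constant at most
$$\frac C{|\mathcal C_i|}\sum_{\text{blocks}}(N+|W|+n),$$
whose expectation is $O((\log i)/|\mathcal C_i|)$. The oscillation of the conditional log-density over $\mathcal C_k$ thus has expectation $O(\ell|\mathcal C_k|/|\mathcal C_{k-1}|)=O(1/\ell)$.

Let $\mathcal B_k\in\mathcal H_k$ be the event that this oscillation is at most $1$. Then $\mathsf P(\mathcal B_k)\to1$. On $\mathcal B_k$, the conditional density is at least $1/(\mathrm e|\mathcal C_k|)$.

For an overall time $t$ in epoch $k$, let $t'\le t$ be the time counted from the start of the epoch. Let $\mathcal A_k\in\mathcal H_{k+1}$ be the event that
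$$\sup_{m\in\mathcal C_{k+1}}|\hat\mu_t-m|\ge v(t')\quad\text{for some }t\text{ in epoch }k.$$
Lemma 3.7 gives
$$\mathsf P[\mathcal A_k\mid\mathcal H_k]\ge\frac{c'\,\mathbf 1_{\mathcal B_k}}{k\log k}.$$
The weights $1/(k\log k)$ have an infinite sum. The weighted proportion of indices $k\le n$ at which $\mathcal B_k$ fails tends to $0$ in $L^1$. Hence the conditional probabilities have an infinite sum almost surely. By Lévy's conditional Borel–Cantelli lemma, $\mathcal A_k$ occurs infinitely often almost surely.

We have $\log(1/|\mathcal C_k|)=O(k\log\ell)$, and the epoch lengths grow at least geometrically. So $\log\log t\le\ell+O(\log\log\ell)$ throughout epoch $k$. Since $c<c_2$ and $v(t')\ge w_0/2$, for large $k$ we get
$$v(t')-w_t(c)\ge c'w_0\frac{\log\ell}\ell>|\mathcal C_{k+1}| .$$
Thus $\mathcal A_k$ forces $|\hat\mu_t-\mu|>w_t(c)$ at some time in epoch $k$. By Fubini's theorem, the first claim holds for almost every fixed $\mu\in\mathcal C_{k_0}$.

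For the second claim, let $\hat\mu_t$ be the midpoint of $\mathrm{CI}_t$, or $0$ if the interval is empty or unbounded. On the coverage event, $|\mathrm{CI}_t|\ge2|\hat\mu_t-\mu|$ for every $t$. $\square$

## 4. Numerical comparison

The table evaluates the two explicit width bounds for $\alpha=1/2$, $\nu_\alpha=1$ and $\delta=0.05$. For (1.1) we use the benchmark parameters $(u,\lambda)=(4^{-1/\alpha},\alpha)$ of Wei et al. (2024), which give $D_{u,\lambda}\approx7.36$. The entries are values of the bounds, not simulated widths.

| $t$ | $10^3$ | $10^4$ | $10^6$ |
|---|---|---|---|
| Bound (1.1), with probability at least $0.95$ | 3.22 | 1.52 | 0.34 |
| Bound (3.1), on every sample path | 0.67 | 0.27 | 0.053 |

## Appendix A. Proof of Lemma 3.6

By symmetry it suffices to treat the upper signs. We have $Z_i/a=x_i+\sigma$, where $\sigma=\rho h(1+O(\ell^{-2}))$. Note that $h=O(\mathrm e^{-k})$ is smaller than every power of $1/\ell$.

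**The one-step bound.** Put $z=x+\sigma$ and $\bar z=\min(|z|,1)$. Uniformly in $\beta$,
$$\log\big(f_\beta(z)+\ell^{-2}B_\beta|z|^p\big)\ge\log f_\beta(z)+c'\ell^{-2}\bar z^p .$$
Also $|(\log f_\beta)'(y)-A_\beta|\le C\min(|y|,1)^\alpha$ for all $y$, so
$$\log f_\beta(z)\ge\log f_\beta(x)+A_\beta\sigma-Ch(\bar z^\alpha+h^\alpha).$$
Young's inequality gives $Ch\bar z^\alpha\le c'\ell^{-2}\bar z^p+O(\ell^{2\alpha}h^p)$. Subtracting $\kappa=(1+\ell^{-2})B_\beta h$ proves the first assertion.

**A decomposition.** Use the tracker's index sets $I_0,I_\pm$, and put
$$D=\sum_{I_0}x_i,\qquad N_\pm=|I_\pm|,\qquad N=N_++N_-,\qquad R_\pm=\sum_{I_\pm}\log|x_i| .$$
For large $k$ we have $|x_i|\le0.6$ on $I_0$, $0.4\le\pm x_i\le2.1$ on $I_\pm$, and $|x_i|\ge1.9$ elsewhere. By Lemma 2.1, $\Gamma(x_i)$ is at least $c'|x_i|^p$, $c'\log^2|x_i|$ and $c'$ on these sets respectively. In particular, $|R_\pm|\le C\sqrt{NG}$.

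Let $F$ be bounded, smooth away from $0$, and equal to $F'(0)x+O(|x|^p)$ near $0$. Taylor expansion on each set gives
$$\sum F(x_i)=F'(0)D+\sum_\pm\big(F(\pm1)N_\pm+\dot F(\pm1)R_\pm\big)+O(G).\tag{A.1}$$
This applies, uniformly in $\beta$, to the first three $\beta$-derivatives of $\log f_\beta(x)$ and of $\log f_\beta(-x)$. So the second and third $\beta$-derivatives of $\sum\varphi_\beta(\pm x_i)$ are $O(n+N+|D|+G)$.

We also have the identity
$$\frac\alpha2\sum_\pm\frac{f_\beta(\pm1)}{f(\pm1)}=1+B_\beta-\rho A_\beta.\tag{A.2}$$
It gives $\nabla_\beta(\rho A_\beta-B_\beta)|_{\beta=0}=-\sqrt\alpha\,e_2$. Together with (3.3) and (A.1), this yields
$$\begin{aligned}S^a&=\frac D\alpha\chi+\frac{N_+-N_-}{\sqrt\alpha}e_1+\frac2\alpha(R_+-R_-)v_-+O(G),\\ S^s&=\frac{N-\alpha n}{\sqrt\alpha}e_2+\frac2\alpha(R_++R_-)v_++O(G).\end{aligned}\tag{A.3}$$

**What the guards enforce.** Put $\bar n=\eta\tau$. Then $n\le\bar n+h$, and $\beta_*=\sqrt{(\log\ell)/\bar n}\to0$.

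Take any two guards for $w$ and this block, with vectors $\beta$ and $\beta'$. Run them on $X_i-m$ and on $m'-X_i$ respectively. Since neither point is rejected, their log-wealths at $T$ sum to at most $2\ell+C\log\ell$. By (3.4) and $TH\ge\ell$,
$$\sum_{\text{block}}\big(\varphi_\beta(x_i)+\varphi_{\beta'}(-x_i)-2H\big)\le C\log\ell .$$
The choice $\beta=\beta'=0$ gives $G\le C\log\ell$. Taking just one of the two vectors nonzero gives
$$\beta_*|S^\pm|\le C\log\ell+C\beta_*^2(n+N+|D|+G).$$

Let $E=|D|+\sum_\pm|N_\pm-\alpha n/2|$. The vectors $\chi$ and $e_1$ are linearly independent, so (A.3) implies
$$\begin{aligned}E&\le C\big(|S^+|+|S^-|+\sqrt{NG}+G\big)\\&\le C\Big(\sqrt{\bar n\log\ell}+\beta_*E+\sqrt{(\bar n+E)\log\ell}\Big).\end{aligned}$$
It follows that
$$G=O(\log\ell),\qquad E+|R_\pm|+|S^\pm|=O\big(\sqrt{\bar n\log\ell}\big).\tag{A.4}$$

**Proof of (a).** The bound on $S^\pm$ is part of (A.4). By (A.1), (A.2) and (A.4), the Hessian of $\sum\varphi_\beta(x_i)$ at $\beta=0$ is
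$$-\frac{\alpha n}2\sum_\pm g(\pm1)g(\pm1)^{\mathsf T}+O\big(\sqrt{\bar n\log\ell}\big)=-n\,\mathrm{Id}+O\big(\sqrt{\bar n\log\ell}\big).$$
The third derivatives are $O(\bar n)$. Since $\tau\ge\ell^\varepsilon$, Taylor's formula proves (a).

**Proof of (b).** The formula for $g$ gives $S_1^s=(\rho\sqrt\alpha)^{-1}\sum\dot\Gamma(x_i)$. By Lemma 2.1,
$$|\dot\Gamma|\le\Big(\frac{2\rho^2(1-\alpha)}\alpha\,\Gamma\Big)^{1/2}+C\Gamma\quad\text{on }I_\pm,$$
and $|\dot\Gamma|\le C\Gamma$ at the other indices. The Cauchy–Schwarz inequality and (A.4) give
$$(S_1^s)^2\le\frac{2(1-\alpha)}{\alpha^2}NG+O(\sqrt n\log^2\ell)=\frac{2(1-\alpha)}\alpha nG+O(\sqrt n\log^2\ell).$$
Dividing by $n$ proves (b).

**Proof of (c).** We have
$$\log\frac w{w_0}=\frac{\alpha u}\rho,\qquad\log\frac h{h_0}=\frac{pu}\rho,\qquad\log\frac a{a_0}=-\frac u\rho .$$
Only $O(n)$ indices of the block lie outside $I_0$, so $\sum_{I_0}Z_i=a(D+\rho n+o(1))$. By (A.4), up to errors $O((\log\ell)/n)$,
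$$d=\frac{\alpha u}\rho+\frac D{\rho n},\qquad r_\pm=\frac{pu}\rho+\frac{2N_\pm-\alpha n}{\alpha n},\qquad y_\pm=-\frac u\rho+\frac{2R_\pm}{\alpha n}.$$
Substitute these into $Y^a$ and $Y^s$. By (A.3), the terms without $u$ give $S^a/n$ and $S^s/n$. The coefficient of $u$ in $Y^a$ is $\chi$. By (3.3), its coefficient in $Y^s$ is
$$\frac{p\sqrt\alpha}\rho e_2-\frac2\rho v_+=-\bar\chi .\qquad\square$$

## References

S. Agrawal, S. Juneja and W. M. Koolen (2021). Regret minimization in heavy-tailed bandits. *COLT*.

S. Bhatt, G. Fang, P. Li and G. Samorodnitsky (2022). Nearly optimal Catoni's M-estimator for infinite variance. *ICML*, PMLR 162, 1925–1944.

O. Catoni (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48, 1148–1185.

E. Clerico (2024). Optimal e-value testing for properly constrained hypotheses. arXiv:2412.21125.

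D. A. Darling and H. Robbins (1967). Confidence sequences for mean, variance, and median. *Proc. Natl. Acad. Sci. USA* 58.

J. C. Duchi and S. Haque (2024). An information-theoretic lower bound in time-uniform estimation. arXiv:2402.08794.

P. Erdős (1942). On the law of the iterated logarithm. *Ann. of Math.* 43.

G. Fang, S. Bhatt, P. Li and G. Samorodnitsky. Catoni-type confidence sequences under infinite variance. *Statistica Sinica*, doi:10.5705/ss.202024.0249.

S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49, 1055–1080.

W. Kotłowski, P. Grünwald and S. de Rooij (2010). Following the flattened leader. *COLT*.

B. P. G. van Parys and B. Zwart (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

H. Wang and A. Ramdas (2023). Catoni-style confidence sequences for heavy-tailed mean estimation. *Stochastic Process. Appl.* 163.

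I. Waudby-Smith and A. Ramdas (2024). Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B* 86.

C. Wei, J. Stoyanov, Y. Chen and Z. Chen (2024). Improved Catoni-type confidence sequences for estimating the mean when the variance is infinite. arXiv:2409.04198, revised version.

J. Whitehouse, B. Chugg, D. Martinez-Taboada and A. Ramdas (2024). Nonasymptotic heavy-tailed mean estimation in smooth Banach spaces. arXiv:2411.11271.

J. C. Willems (1972). Dissipative dynamical systems, I and II. *Arch. Rational Mech. Anal.* 45.
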